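# Pointwise Combination of Conjunctive Weights: a Classification of the Regular Rules and Further Justifications from the Least Commitment Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several rules for combining nondogmatic belief functions apply a fixed operator to the weights of their canonical decompositions. Pichon and Denœux proved that a binary operator with neutral element 1 defines such a rule on all finite frames exactly when it lies below the product. This article removes the neutral element. With no assumption on the operator, it is necessary that it lie below a monomial with nonnegative real exponents. Lying below such a monomial divided by $\sqrt2$ is sufficient, and this constant is optimal. An exact answer is then given for *regular* operators, which preserve total ignorance and satisfy one of three smoothness or scaling conditions: they define a rule if and only if they lie below a monomial with nonnegative *integer* exponents. Idempotent operators and operators with neutral element 1 are regular. It follows that the cautious rule is the least committed commutative and idempotent rule of this kind. It also follows that the regular, commutative and associative rules have exactly three maximal elements: the vacuous rule, the cautious rule and the unnormalized Dempster's rule.

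**Keywords:** Transferable Belief Model, Belief functions, Canonical decomposition, Combination rules, Cautious rule, Least commitment principle.

## 1 Introduction

Belief functions [2, 12] are a standard model for uncertain evidence, and most of their uses require several of them to be merged. In the Transferable Belief Model (TBM) [16], the reference operation is the unnormalized Dempster's rule, or TBM conjunctive rule, which has several axiomatic derivations [5, 13]. For sources that may overlap, Denœux [3] introduced the cautious rule. Both rules act separately on each weight of Smets' canonical decomposition [15], the first by the product and the second by the minimum.

Other operators on weights have been tried, notably to obtain behaviors intermediate between these two [7, 11]. A difficulty is that weights may exceed 1. The meaning of such weights is studied in [4, 9]. Because of them, a function obtained by combining weights need not correspond to any belief function. One must therefore ask which operators define a rule at all.

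The closest answer is due to Pichon and Denœux [10]. They showed that a binary operator having 1 as neutral element defines a rule if and only if it lies below the product, and they deduced a justification of the TBM conjunctive rule from the least commitment principle. Their hypothesis excludes the minimum, and indeed every idempotent operator that defines a rule. A second answer is contained in the work of Baslingker and Dan [1] on random sets. It settles the case where the weights of a single belief function are raised to a fixed power. We know of no earlier necessary and sufficient condition that covers both the product and the minimum.

This paper gives such a condition, for any number $n$ of sources. We first show that every operator defining a rule lies below some monomial $x_1^{a_1}\cdots x_n^{a_n}$ with $a_i\ge0$, and that the converse holds up to the optimal factor $\sqrt2$. The main result concerns regular operators. These map $(1,\dots,1)$ to 1, and either have partial derivatives at that point, or have at most a small corner there along the diagonal, or satisfy a scaling inequality (Definition 2). Such an operator defines a rule if and only if it lies below a monomial with nonnegative integer exponents. In other words, its result must be at least as committed as a conjunctive combination in which each source is counted a whole number of times. The theorem of [10] is the case of exponents $(1,1)$, and the cautious rule arises from $(1,0)$ and $(0,1)$. We do not know whether the three alternative conditions can be dropped.

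Section 2 gathers the required background. Section 3 states the results and draws their consequences for least commitment. Section 4 applies them to a family of operators indexed by convex sets, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Fundamental Concepts

### 2.1 Basic Definitions and Notations

A *frame* is a nonempty finite set $\Omega$. A *basic belief assignment* (BBA) is a nonnegative function $m$ on $2^\Omega$ whose values sum to 1. It is *nondogmatic* if $m(\Omega)>0$, and *subnormal* if $m(\emptyset)>0$. We write $\delta_A$ for the BBA with $\delta_A(A)=1$, so that $\delta_\Omega$ is the *vacuous* BBA. For $\mathcal U\subseteq2^\Omega$, we put $m(\mathcal U)=\sum_{A\in\mathcal U}m(A)$.

The next two definitions will be used for arbitrary real functions on $2^\Omega$. The *commonality function* $q$ of $m$ determines $m$:

$$q(A)=\sum_{B\supseteq A}m(B),\qquad m(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}q(B).\tag{1}$$

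The *TBM conjunctive rule* is the bilinear operation

$$(m\odot m')(A)=\sum_{B\cap C=A}m(B)\,m'(C).$$

It multiplies commonality functions.

We let $\mathbb N=\{0,1,2,\dots\}$ and $\mathbf 1=(1,\dots,1)$. For vectors $x$ and $a$, we write $x^a=x_1^{a_1}\cdots x_n^{a_n}$. Inequalities between vectors hold coordinatewise, and $\wedge$ denotes the minimum.

### 2.2 Canonical Decomposition

For $A\subsetneq\Omega$ and $w>0$, let $A^w=w\,\delta_\Omega+(1-w)\,\delta_A$. This is a BBA only when $w\le1$. By a theorem of Smets [15], each nondogmatic BBA can be written

$$m=\bigodot_{A\subsetneq\Omega}A^{w(A)}$$

for a unique positive function $w$, its *conjunctive weight function*. The BBA is *separable* if $w\le1$. The vacuous BBA has $w=1$, and $\odot$ multiplies weight functions.

### 2.3 Informational Comparison of Belief Functions

The least commitment principle [14] selects the least informative BBA among those meeting given requirements. Two orderings will be used to compare BBAs.

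We write $m\sqsubseteq_s m'$, and call $m$ a *specialization* of $m'$, if $m$ results from moving the mass of each set under $m'$ to subsets of that set. By Strassen's theorem [17], this holds if and only if $m(\mathcal U)\le m'(\mathcal U)$ for every *upward closed* family $\mathcal U$, that is, every family containing all supersets of its members.

For nondogmatic BBAs, $m\sqsubseteq_w m'$ means $w\le w'$. This implies $m\sqsubseteq_s m'$, and hence the usual plausibility and commonality orderings [3]. Below, "less committed" refers to $\sqsubseteq_w$, so that our least commitment results also hold for these weaker orderings.

**Lemma 1** ([3]). *A positive function lying below the weight function of a nondogmatic BBA is itself the weight function of a nondogmatic BBA.*

### 2.4 Rules Based on the Weight Function

**Definition 1.** An operator $F:(0,\infty)^n\to(0,\infty)$ is *admissible* if, on every frame and for all nondogmatic BBAs with weight functions $w_1,\dots,w_n$, the function

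$$A\mapsto F(w_1(A),\dots,w_n(A))$$

is the weight function of a nondogmatic BBA. The resulting rule is said to be *$w$-based*.

For $n=2$ we also write $x\circ y$. The product gives the TBM conjunctive rule, and the minimum gives the cautious rule. The constant 1 gives the *vacuous rule*, whose result is always $\delta_\Omega$. A larger operator gives a less committed rule.

In this terminology, Proposition 1 and Theorem 1 of [10] state that, if $x\circ1=1\circ x=x$ for all $x$, then $\circ$ is admissible if and only if $x\circ y\le xy$ for all $x,y$.

## 3 Classification of the $w$-Based Rules

### 3.1 Arbitrary Operators

We begin with the easy direction, whose argument is that of [10, Proposition 1].

**Proposition 1.** *If there is $k\in\mathbb N^n$ such that $F(x)\le x^k$ for all $x$, then $F$ is admissible.*

*Proof.* The function $w_1^{k_1}\cdots w_n^{k_n}$ is the weight function of the $\odot$-combination of $k_i$ copies of the $i$-th BBA, for $i=1,\dots,n$. Apply Lemma 1. □

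With real exponents, a condition of the same form describes all admissible operators up to a constant factor. No continuity, monotonicity or algebraic property is needed.

**Theorem 1.** *Let $F:(0,\infty)^n\to(0,\infty)$ be any function.*

1. *If $F$ is admissible, there is $a\in[0,\infty)^n$ such that $F(x)\le x^a$ for all $x$.*
2. *If there is $a\in[0,\infty)^n$ such that $F(x)\le x^a/\sqrt2$ for all $x$, then $F$ is admissible.*
3. *In part 2, the factor $1/\sqrt2$ cannot be replaced by a larger constant.*

*Proof.* See Appendix B. □

The operators in part 2 have $F(\mathbf 1)<1$, so they turn vacuous inputs into an informative result. It is natural to exclude this by requiring $F(\mathbf 1)=1$. That requirement alone has a strong consequence.

**Proposition 2.** *Let $F$ be admissible, with $F(\mathbf 1)=1$. Then either $F\le1$, so that the result of the rule is always separable, or there is an index $i$ such that the result is a specialization of the $i$-th input, on every frame and for all inputs.*

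*Proof.* See Appendix C. □

### 3.2 Regular Operators

**Definition 2.** An operator $F$ is *regular* if $F(\mathbf 1)=1$ and at least one of the following conditions holds.

- **(R1)** $F$ has finite partial derivatives at $\mathbf 1$.
- **(R2)** The function $x\mapsto F(x,\dots,x)$ has a finite left derivative $d_-$ and a finite right derivative $d_+$ at 1, and $d_-\le d_++1$.
- **(R3)** $F(x_1^s,\dots,x_n^s)\ge F(x_1,\dots,x_n)^s$ for all $x$ and all $s\in(0,1)$.

An operator with neutral element 1 satisfies (R1), and an idempotent operator satisfies (R2). Condition (R3) holds with equality when the rule does not depend on the unit in which the logarithms of the weights are measured. Conditions (R1) and (R2) only involve $F$ near $\mathbf 1$, along the axes or along the diagonal.

The following theorem is the main result of the paper.

**Theorem 2.** *A regular operator $F$ is admissible if and only if there are nonnegative integers $k_1,\dots,k_n$ such that*

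$$F(x_1,\dots,x_n)\le x_1^{k_1}\cdots x_n^{k_n}\qquad\text{for all }x_1,\dots,x_n>0.$$

*Proof.* See Appendix D. □

### 3.3 Justifications of the TBM Conjunctive and Cautious Rules

The first corollary extends the theorem of [10] to an arbitrary finite neutral element.

**Corollary 1.** *A binary operator with a neutral element $e\in(0,\infty)$ is admissible if and only if $x\circ y\le xy$ for all $x,y$.*

*Proof.* If $\circ$ is admissible, Theorem 1 gives $x\circ y\le x^ay^b$. Then $x\le x^ae^b$ for all $x>0$, which forces $a=1$. In the same way, $b=1$. The converse is Proposition 1. □

The cautious rule was derived in [3] by requiring the result to be $w$-more committed than each input. The second corollary shows that a commutative idempotent $w$-based rule meets this requirement automatically.

**Corollary 2.** *An operator such that $F(x,\dots,x)=x$ for all $x$ is admissible if and only if there is an index $i$ with $F(x_1,\dots,x_n)\le x_i$ everywhere. In particular, the cautious rule is the least committed commutative and idempotent $w$-based rule.*

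*Proof.* Condition (R2) holds, so Theorem 2 applies. On the diagonal, the bound $F(x)\le x^k$ reads $x\le x^{k_1+\dots+k_n}$ for all $x>0$. Hence $k_1+\dots+k_n=1$. If $F$ is symmetric, the bound for one index gives the bound for all of them. □

More generally, define for $p\in\mathbb N$

$$x\circ_{2p}y=(xy)^p,\qquad x\circ_{2p+1}y=(xy)^p\,(x\wedge y).$$

Thus $\circ_0$, $\circ_1$ and $\circ_2$ define the vacuous, cautious and TBM conjunctive rules. Every $\circ_d$ is commutative, and it is admissible by Proposition 1. Since $x\circ_dx=x^d$, these operators are regular and pairwise incomparable. By the next corollary, they are exactly the maximal commutative, regular and admissible operators.

**Corollary 3.** *Let $\circ$ be commutative, regular and admissible. There is $d\in\mathbb N$ such that $x\circ y\le x\circ_dy$ for all $x,y$. Moreover:*

1. *if $x\mapsto x\circ x$ is differentiable at 1, its derivative there is $d$;*
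2. *if $\circ$ is associative, then $d\le2$.*

*Proof.* By Theorem 2 and commutativity, there are integers $j\ge k\ge0$ such that

$$x\circ y\le x^jy^k\wedge x^ky^j=(xy)^k(x\wedge y)^{j-k}.$$

As $(x\wedge y)^2\le xy$, the right-hand side is at most $x\circ_dy$ with $d=j+k$. Part 1 holds because $x\circ x\le x^d$, with equality at 1.

For part 2, suppose that $j\ge2$. Take $x<1$ and put $z=x\circ1\le x^j<1$. Associativity gives $z\circ1=x\circ(1\circ1)=z$, whereas $z\circ1\le z^j<z$. Hence $k\le j\le1$. □

Part 1 yields a justification of the TBM conjunctive rule that uses no neutral element. Consider the commutative $w$-based rules that preserve total ignorance and for which $x\circ x$ has derivative 2 at 1. The latter condition says that two equal weak pieces of evidence add up, to first order. The TBM conjunctive rule is the least committed of these rules. With derivative 1, the least committed rule is the cautious one. No rule has a derivative strictly between 1 and 2.

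### 3.4 The Disjunctive Case

The negation $\overline m(A)=m(\Omega\setminus A)$ is a bijection between subnormal and nondogmatic BBAs. The *disjunctive weight function* of a subnormal BBA is $v(A)=\overline w(\Omega\setminus A)$, where $\overline w$ is the weight function of $\overline m$. A BBA is *$v$-more committed* than another if its disjunctive weights are larger. Applied to these weights, the product gives the TBM disjunctive rule and the minimum gives the bold rule [3].

**Corollary 4.** *An operator defines a rule by pointwise combination of disjunctive weights, on all frames, if and only if it is admissible. Among such rules, the bold rule is the $v$-most committed commutative and idempotent one. Every regular, commutative and associative such rule is $v$-less committed than the constant rule $\delta_\emptyset$, the bold rule or the TBM disjunctive rule.*

*Proof.* Negation turns the pointwise combination of disjunctive weights into that of conjunctive weights, with the same operator. Apply Corollaries 2 and 3. □

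### 3.5 Discussion

Theorem 3 of Baslingker and Dan [1] may be stated as follows. For $a>0$, the power $q^a$ is a commonality function for every BBA on a frame of size $K$ if and only if $a$ is an integer or $a\ge K-1$. Raising $q$ to a power amounts to raising the weights to that power, so this gives the case $n=1$, $F(x)=x^a$ of Theorem 2. It also shows that frames of unbounded size are needed for Theorem 2, whereas five elements suffice in [10].

For a general operator, the commonality function of the result is no longer a pointwise function of those of the inputs, and another argument is required. Its key step, Lemma 3, shows that under suitable conditions an admissible operator remains admissible when it is divided by one of its arguments. Lowering an exponent by one unit is reminiscent of the induction of FitzGerald and Horn [6], which is also used in [1]. The use of many independent copies to amplify a small difference is classical [8].

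The condition $F(\mathbf 1)=1$ cannot be removed from Theorem 2. Indeed, the smooth operator $\sqrt{x/2}$ is admissible by Theorem 1, and it lies below no integer power of $x$. We have not determined whether $F(\mathbf 1)=1$ suffices without (R1), (R2) or (R3). A typical undecided case is the operator equal to $x^{1.9}$ for $x\le1$, to 1 for $1<x<T$ and to $x^{1.1}$ for $x\ge T$, with $T$ large. Finally, like those of [10], all our results on $w$-based rules concern nondogmatic belief functions.

## 4 A Family of Operators Indexed by Convex Sets

For a nonempty compact convex set $P\subset\mathbb R^n$, let

$$F_P(x)=\min_{a\in P}x^a.$$

The product corresponds to the point $(1,1)$, and the minimum to the segment joining $(1,0)$ to $(0,1)$.

**Proposition 3.** *The operator $F_P$ is admissible if and only if $P$ contains a point of $\mathbb N^n$.*

*Proof.* Condition (R3) holds with equality. The inequality $F_P(x)\le x^k$ for all $x$ means that $\max_{a\in P}a\cdot t\ge k\cdot t$ for all $t\in\mathbb R^n$. By separation, this is equivalent to $k\in P$. Apply Theorem 2. □

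**Example 1.** The geometric interpolation $(xy)^\theta(x\wedge y)^{1-\theta}$ between the minimum and the product corresponds to the segment joining $(1,\theta)$ to $(\theta,1)$. It is not admissible for any $\theta\in(0,1)$.

**Example 2.** Let $n=1$, $k\in\mathbb N$ and $0<\varepsilon<1/2$. Raise the weights below 1 to the power $k+1-\varepsilon$, and the weights above 1 to the power $k+\varepsilon$. This is $F_P$ for $P=[k+\varepsilon,k+1-\varepsilon]$, so it is not admissible, however small $\varepsilon$ is. Since $F_P$ lies below every power $x^a$ with $a\in P$, this is stronger than the failure of those powers.

## 5 Conclusion

The operators that define a $w$-based rule on all finite frames have been determined up to the optimal factor $\sqrt2$ in general, and exactly in the regular case, where they are those lying below a monomial with nonnegative integer exponents. The TBM conjunctive rule and the cautious rule thereby receive a common justification. Together with the vacuous rule, they are the only maximal elements among the regular, commutative and associative $w$-based rules. It remains open whether the exact classification extends to all operators that preserve total ignorance.

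## A Notations and a Technical Lemma

The proofs use logarithms. To an operator $F$ we associate

$$f(t)=-\ln F(e^{-t_1},\dots,e^{-t_n}),\qquad t\in\mathbb R^n,$$

and we call $f$ admissible when $F$ is. The inequality $F(x)\le x^a$ becomes $f(t)\ge a\cdot t$, and $F(\mathbf 1)=1$ becomes $f(0)=0$.

A *log-weight function* on $\Omega$ is any real function $\lambda$ on the proper subsets of $\Omega$. It defines

$$m_\lambda=\bigodot_{A\subsetneq\Omega}A^{\exp(-\lambda(A))},\qquad q_\lambda(B)=\exp\Big(-\sum_{A\not\supseteq B}\lambda(A)\Big),\tag{2}$$

and $q_\lambda$ is the commonality function of $m_\lambda$. The values of $m_\lambda$ sum to 1, and we have

$$m_\lambda(\Omega)>0,\qquad m_0=\delta_\Omega,\qquad m_{\lambda+\mu}=m_\lambda\odot m_\mu.$$

We call $\lambda$ *valid* if $m_\lambda\ge0$. By Lemma 1, a log-weight function lying above a valid one is valid.

A tuple $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ is valid if each of its components is. We regard it as a function with values in $\mathbb R^n$, and write $f(\boldsymbol\lambda)$ for $A\mapsto f(\boldsymbol\lambda(A))$. Thus $f$ is admissible if and only if $f(\boldsymbol\lambda)$ is valid whenever $\boldsymbol\lambda$ is.

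**Juxtaposition.** Let $\Theta$ be a disjoint union of frames $\Theta_j$, called blocks, and write $Y_j=Y\cap\Theta_j$. For functions $g_j$ on $2^{\Theta_j}$, put $(\bigotimes_jg_j)(Y)=\prod_jg_j(Y_j)$. Intersections are taken block by block, so

$$\Big(\bigotimes_jg_j\Big)\odot\Big(\bigotimes_jh_j\Big)=\bigotimes_j(g_j\odot h_j).\tag{3}$$

The *juxtaposition* of log-weight functions $\lambda^j$ on the blocks is the log-weight function $\lambda$ on $\Theta$ that equals $\lambda^j(A)$ at $A\cup(\Theta\setminus\Theta_j)$, for $A\subsetneq\Theta_j$, and vanishes elsewhere. By (3), $m_\lambda=\bigotimes_jm_{\lambda^j}$. Tuples are juxtaposed componentwise. If $f(0)=0$, applying $f$ commutes with juxtaposition.

**Adding one element.** Let $\lambda$ be a log-weight function on $\Theta$, let $\rho$ be a real function on all of $2^\Theta$, and let $\omega\notin\Theta$. We denote by $[\lambda,\rho]$ the log-weight function on $\Theta\cup\{\omega\}$ that equals $\lambda(Y)$ at $Y\cup\{\omega\}$ for $Y\subsetneq\Theta$, and $\rho(Y)$ at $Y$ for $Y\subseteq\Theta$. The same notation is used for tuples, and $f([\boldsymbol\lambda,\boldsymbol\rho])=[f(\boldsymbol\lambda),f(\boldsymbol\rho)]$.

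**Lemma 2.** *Let $\sigma(Y)=\sum_{Z\supseteq Y}\rho(Z)$ for $Y\subseteq\Theta$.*

1. *For every $\lambda$, $q_{[\lambda,\rho]}(\{\omega\})=e^{-\sigma(\emptyset)}$.*
2. *If $\sigma>0$ everywhere, there is $\lambda$ such that $[\lambda,\rho]$ is valid.*
3. *If $\lambda$ is valid and $m_\lambda\odot\rho>0$ everywhere, then $[\lambda,s\rho]$ is valid for all small $s>0$.*
4. *If $[\lambda,s\rho]$ is valid for all small $s>0$, then $m_\lambda\odot\rho\ge0$.*

*Proof.* Put $\Lambda=[\lambda,\rho]$. For $B\subseteq\Theta$, (2) gives

$$q_\Lambda(B\cup\{\omega\})=e^{-\sigma(\emptyset)}q_\lambda(B),\qquad q_\Lambda(B)=e^{\sigma(B)-\sigma(\emptyset)}q_\lambda(B).$$

Part 1 is the first identity for $B=\emptyset$. By (1), we obtain for $Y\subseteq\Theta$

$$m_\Lambda(Y\cup\{\omega\})=e^{-\sigma(\emptyset)}m_\lambda(Y),\tag{4}$$

$$m_\Lambda(Y)=e^{-\sigma(\emptyset)}\sum_{Y\subseteq B\subseteq\Theta}(-1)^{|B\setminus Y|}q_\lambda(B)\big(e^{\sigma(B)}-1\big).\tag{5}$$

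For part 2, let $\lambda$ equal $H>0$ on the sets of size $|\Theta|-1$ and vanish elsewhere. It is valid, so (4) is nonnegative. Also, $q_\lambda(B)=e^{-H|B|}$. For large $H$, the positive term $B=Y$ therefore dominates the sum in (5), for every $Y$.

For parts 3 and 4, note that $q_\lambda\sigma$ is the commonality function of $m_\lambda\odot\rho$. Replacing $\rho$ by $s\rho$ in (5) gives

$$m_{[\lambda,s\rho]}(Y)=s\,(m_\lambda\odot\rho)(Y)+O(s^2).$$

Both statements follow from this expansion and (4). □

## B Proof of Theorem 1

**Part 1.** Let $f$ be admissible. We first prove that, for any $t^0,\dots,t^{p-1}\in\mathbb R^n$,

$$\sum_jt^j>0\quad\Longrightarrow\quad\sum_jf(t^j)\ge0.\tag{6}$$

Extend the sequence $(t^j)$ with period $p$. For each residue $j$,

$$2^{-N}\sum_{l\equiv j\ (\mathrm{mod}\ p)}\binom Nl=\frac1p\sum_{\zeta^p=1}\zeta^{-j}\Big(\frac{1+\zeta}2\Big)^N\longrightarrow\frac1p\qquad(N\to\infty).\tag{7}$$

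Hence $\sum_l\binom Nlt^l>0$ for all large $N$. We can thus fix $b>0$ such that

$$b\mathbf 1+\sum_{l=0}^N\binom Nlt^l>0\qquad\text{for every }N\ge0.\tag{8}$$

On a frame $\Theta$ of size $N$, put $\boldsymbol\rho(\Theta)=t^0+b\mathbf 1$, and $\boldsymbol\rho(Z)=t^{|\Theta\setminus Z|}$ for $Z\ne\Theta$. The sum of $\boldsymbol\rho$ over the supersets of $Y$ is the left-hand side of (8), with $|\Theta\setminus Y|$ in place of $N$. By Lemma 2(2), applied to each component, some tuple $[\boldsymbol\lambda,\boldsymbol\rho]$ is valid.

Its image under $f$ is then valid, so the commonality of $\{\omega\}$ under this image is at most 1. By Lemma 2(1),

$$f(t^0+b\mathbf 1)-f(t^0)+\sum_{l=0}^N\binom Nlf(t^l)\ge0.$$

Dividing by $2^N$ and using (7) proves (6).

Now consider the open convex cone $O=\{(t,u)\in\mathbb R^n\times\mathbb R:t>0,\ u<0\}$. Suppose that a convex combination of points of the graph of $f$ lies in $O$. Then so does one with rational coefficients, and repeating the points accordingly contradicts (6). The convex hull of the graph is therefore disjoint from $O$.

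By separation, there is $(a,\beta)\ne0$ such that $\beta u-a\cdot t$ is nonnegative on the graph and nonpositive on $O$. The second property gives $a\ge0$ and $\beta\ge0$. If $\beta$ were 0, we would have $a\cdot t\le0$ for all $t$, hence $a=0$, which is excluded. So $f(t)\ge(a/\beta)\cdot t$ for all $t$.

**Part 2.** By Lemma 1, it is enough to treat $F(x)=c\,x^a$ with $c=1/\sqrt2$. On a frame of size $K$, exactly $2^K-2^{K-|B|}$ sets do not contain $B$. By (2), the result has commonality function

$$q(B)=c^{\,2^K-2^{K-|B|}}\prod_iq_i(B)^{a_i},\tag{9}$$

where the $q_i$ are the commonality functions of the inputs.

The mass of $\Omega$ is $q(\Omega)>0$. Let $A\ne\Omega$ and $j=K-|A|$. The $q_i$ are nonincreasing for inclusion, so every $B\supsetneq A$ satisfies

$$q(B)\le c^{\,2^{j-1}}q(A)=2^{-2^{j-2}}q(A).$$

The expression (1) for $m(A)$ contains the term $q(A)$ and exactly $2^{j-1}$ negative terms. Since $j-1\le2^{j-2}$ for every integer $j\ge1$, we get $m(A)\ge0$.

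**Part 3.** We use a nondogmatic version of [1, Example 2]. Let $c>1/\sqrt2$, and choose $\alpha>0$ such that $2^{1-\alpha}c^2>1$. Take $F(x)=c\,x_1^\alpha$. On a frame of size 2, let the first input give mass $\varepsilon$ to $\Omega$ and $(1-\varepsilon)/2$ to each singleton. Formula (9) holds for any $c$, and it shows that the result gives to $\emptyset$ the mass

$$1-2c^2\Big(\frac{1+\varepsilon}2\Big)^\alpha+c^3\varepsilon^\alpha.$$

This is negative for small $\varepsilon>0$. □

## C Proof of Proposition 2

Let $f$ be admissible, with $f(0)=0$ and $f(r)<0$ for some $r\in\mathbb R^n$. Suppose that no index has the stated property. Then, for each $i$, there are a frame $\Omega_i$, a valid tuple $\boldsymbol\lambda^i$ on it, an upward closed family $\mathcal U_i$ and a number $\theta_i$ such that

$$m_{\lambda^i_i}(\mathcal U_i)<\theta_i<m_{f(\boldsymbol\lambda^i)}(\mathcal U_i).$$

In particular, $0<\theta_i<1$ and $\Omega_i\in\mathcal U_i$.

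Juxtapose $N$ copies of each $\boldsymbol\lambda^i$. This gives a valid tuple $\boldsymbol\lambda$ on a frame $\Theta$, whose subsets are written $Y=(Y_{il})$ with $Y_{il}\subseteq\Omega_i$ and $1\le l\le N$. Define the upward closed family

$$\mathcal D=\big\{Y:\ |\{l:Y_{il}\in\mathcal U_i\}|\ge\theta_iN\text{ for every }i\big\}.$$

It contains $\Theta$. For large $N$, it also contains every $Y$ with $\boldsymbol\lambda(Y)\ne0$, since such a set differs from $\Theta$ in one block only.

The blocks are independent under each $m_{\lambda_i}$ and under $m_{f(\boldsymbol\lambda)}$. By the law of large numbers, $m_{\lambda_i}(\mathcal D)\to0$ for each $i$, while $m_{f(\boldsymbol\lambda)}(\mathcal D)\to1$. We may therefore fix a large $N$ such that

$$m_{\lambda_i}(\mathcal D)\le e^{r_i}\quad(1\le i\le n),\qquad m_{f(\boldsymbol\lambda)}(\mathcal D)>e^{f(r)}.\tag{10}$$

We now take $\mathcal D$ itself as a frame, and set

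$$\iota(Y)=\{Z\in\mathcal D:Z\subseteq Y\},\qquad Y\subseteq\Theta.$$

This map preserves intersections, sends $\Theta$ to $\mathcal D$ and is injective on $\mathcal D$. As $\mathcal D$ is upward closed, $\iota(Y)=\emptyset$ exactly when $Y\notin\mathcal D$. Let $\iota_*m$ denote the image of $m$ under $\iota$. The map $\iota_*$ commutes with $\odot$ and sends $Y^w$ to $\iota(Y)^w$.

Define a tuple $\boldsymbol\Lambda$ on the frame $\mathcal D$ by $\boldsymbol\Lambda(\iota(Y))=\boldsymbol\lambda(Y)$ for $Y\in\mathcal D\setminus\{\Theta\}$, by $\boldsymbol\Lambda(\emptyset)=r$, and by 0 elsewhere. Since $\boldsymbol\lambda$ vanishes outside $\mathcal D$ and $f(0)=0$,

$$m_{\Lambda_i}=(\iota_*m_{\lambda_i})\odot\emptyset^{\exp(-r_i)},\qquad m_{f(\boldsymbol\Lambda)}=(\iota_*m_{f(\boldsymbol\lambda)})\odot\emptyset^{\exp(-f(r))}.$$

Combination with $\emptyset^w$ multiplies the mass of each nonempty set by $w$, and keeps the total equal to 1. Thus $m_{\Lambda_i}$ is nonnegative on nonempty sets, and (10) gives

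$$m_{\Lambda_i}(\emptyset)=1-e^{-r_i}m_{\lambda_i}(\mathcal D)\ge0,\qquad m_{f(\boldsymbol\Lambda)}(\emptyset)=1-e^{-f(r)}m_{f(\boldsymbol\lambda)}(\mathcal D)<0.$$

So $\boldsymbol\Lambda$ is valid and $f(\boldsymbol\Lambda)$ is not, which is a contradiction. □

## D Proof of Theorem 2

The proof rests on the following lemma.

**Lemma 3.** *Let $f$ be admissible, with $f(0)=0$. Suppose that there are $r\in\mathbb R^n$ and $c,C>0$ such that*

$$f(sr)\le-cs\quad\text{and}\quad f(s\mathbf 1)\le Cs\qquad\text{for all small }s>0.$$

*Then $t\mapsto f(t)-t_i$ is admissible for at least one index $i$.*

*Proof.* Suppose the contrary. For each $i$, there are then a frame $\Omega_i$, a valid tuple $\boldsymbol\lambda^i$ on it and a set $B_i\subseteq\Omega_i$ at which $m_{f(\boldsymbol\lambda^i)-\lambda^i_i}$ is negative. Put

$$m'_i=m_{f(\boldsymbol\lambda^i)},\qquad u_i=m_{-\lambda^i_i}.$$

Then $m_i'$ is a BBA, since $f$ is admissible, and

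$$m_{\lambda^i_i}\odot u_i=\delta_{\Omega_i},\qquad(m'_i\odot u_i)(B_i)<0.\tag{11}$$

We shall build valid inputs whose combination is not valid.

*Step 1: choice of the constants.* For $Y\subseteq\Omega_i$, let $\phi_i(Y)=(m_i'\odot\delta_Y)(B_i)\ge0$. By (11), $\sum_Yu_i(Y)\phi_i(Y)<0$. Hence $\Phi_i=\sum_Y\phi_i(Y)$ is positive, and $u_i$ has negative mean under the probability distribution $\pi_i=\phi_i/\Phi_i$.

Choose $\gamma>0$ such that these $n$ means are all less than $-\gamma$. Then choose $\kappa,H>0$ such that

$$\kappa\gamma>\max_i|r_i|,\qquad H>\kappa\max_{i,Y}|u_i(Y)|.$$

None of these constants depends on the integer $N$ introduced next.

*Step 2: averaging over copies.* Juxtapose $N$ copies of each $\boldsymbol\lambda^i$. This gives a valid tuple $\boldsymbol\lambda$ on a frame $\Theta$, whose subsets are again written $Y=(Y_{il})$. Define

$$S_i(Y)=\frac1N\sum_{l=1}^Nu_i(Y_{il}),\qquad\mathcal T=\{Y\subseteq\Theta:S_i(Y)\le-\gamma\text{ for every }i\}.$$

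The function $Y\mapsto u_i(Y_{il})$ is the tensor product of $u_i$ on block $(i,l)$ and of the constant function 1 on every other block. By (3) and (11), its combination with $m_{\lambda_i}$ is a tensor product of nonnegative functions. Therefore

$$m_{\lambda_i}\odot S_i\ge0.\tag{12}$$

Draw the sets $Y_{il}$ independently, with $Y_{il}$ distributed according to $\pi_i$, and let $p_N$ be the probability that $Y\in\mathcal T$. By the law of large numbers, $p_N\to1$. Fix $N$ such that

$$-c\,p_N+CH(1-p_N)<0.\tag{13}$$

*Step 3: the inputs are valid.* Put $\boldsymbol\rho(Y)=r$ for $Y\in\mathcal T$, and $\boldsymbol\rho(Y)=H\mathbf 1$ otherwise. By the choice of $\kappa$ and $H$, the function $h_i=\rho_i-\kappa S_i$ is positive everywhere. Using (12), we get

$$m_{\lambda_i}\odot\rho_i\ \ge\ m_{\lambda_i}\odot h_i\ \ge\ m_{\lambda_i}(\Theta)\,h_i\ >\ 0.$$

By Lemma 2(3), the tuple $[\boldsymbol\lambda,s\boldsymbol\rho]$ is valid for all small $s>0$.

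*Step 4: the contradiction.* Since $f$ is admissible, $[f(\boldsymbol\lambda),f(s\boldsymbol\rho)]$ is valid for all small $s>0$. Let $\rho'$ equal $-c$ on $\mathcal T$ and $CH$ elsewhere. By hypothesis, $f(s\boldsymbol\rho)\le s\rho'$ for all small $s>0$. So $[f(\boldsymbol\lambda),s\rho']$ is valid for these $s$, by Lemma 1. Lemma 2(4) now gives $m_{f(\boldsymbol\lambda)}\odot\rho'\ge0$.

Let $B\subseteq\Theta$ be given by $B_{il}=B_i$ for all $i$ and $l$. As $f(0)=0$, we have $m_{f(\boldsymbol\lambda)}=\bigotimes_{i,l}m_i'$. Hence, by (3),

$$(m_{f(\boldsymbol\lambda)}\odot\rho')(B)=\sum_Y\rho'(Y)\prod_{i,l}\phi_i(Y_{il})=\Big(\prod_i\Phi_i^N\Big)\big(-c\,p_N+CH(1-p_N)\big).$$

This is negative by (13), which is a contradiction. □

We can now prove Theorem 2. Sufficiency is Proposition 1. For necessity, let $f$ be admissible with $f(0)=0$. We must find $k\in\mathbb N^n$ such that $f(t)\ge k\cdot t$ for all $t$. The three conditions of Definition 2 are treated in turn.

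**Case (R3).** The condition reads $f(st)\le sf(t)$ for $0<s<1$. Suppose that $f(r)<0$ for some $r$. Then Lemma 3 applies with $c=-f(r)$ and $C=|f(\mathbf 1)|+1$, so some function $f(t)-t_i$ is admissible. This function also vanishes at 0 and satisfies (R3), and its value at $\mathbf 1$ is $f(\mathbf 1)-1$.

Repeat this step as long as the current function takes a negative value. By Theorem 1(1), every admissible function is nonnegative at $\mathbf 1$, so the process stops. It ends with a function $f(t)-k\cdot t$ that is nonnegative everywhere, where $k\in\mathbb N^n$.

**Case (R2).** In terms of $f$, we have

$$\lim_{s\downarrow0}\frac{f(s\mathbf 1)}s=d_-,\qquad\lim_{s\downarrow0}\frac{f(-s\mathbf 1)}s=-d_+.$$

If $d_+>0$, Lemma 3 applies with $r=-\mathbf 1$, $c=d_+/2$ and $C=|d_-|+1$. Subtracting $t_i$ from $f$ lowers both $d_-$ and $d_+$ by 1. After finitely many steps, possibly none, we reach an admissible function $g(t)=f(t)-k\cdot t$, with $k\in\mathbb N^n$, whose value of $d_+$ is at most 0. By (R2), it satisfies

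$$\lim_{s\downarrow0}g(s\mathbf 1)/s\le1.\tag{14}$$

If $g\ge0$, we are done. Otherwise, Proposition 2 provides an index $i$ such that the rule defined by $g$ always specializes its $i$-th input. It is enough to show that $g(t)\ge t_i$ for all $t$, since we may then increase $k_i$ by 1.

Fix $t$, and fix $b>\max_j|t_j|$. On a frame $\Theta$ of size $J$, choose a chain

$$\Theta=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_J=\emptyset.$$

Put $\boldsymbol\rho(Z_j)=(b/J)\mathbf 1$ for $j<J$, $\boldsymbol\rho(\emptyset)=t$, and $\boldsymbol\rho=0$ elsewhere. The sum of $\boldsymbol\rho$ over the supersets of $Y$ is at least $(b/J)\mathbf 1$ if $Y\ne\emptyset$, and it is $b\mathbf 1+t>0$ if $Y=\emptyset$. By Lemma 2(2), some tuple $[\boldsymbol\lambda,\boldsymbol\rho]$ is valid.

The sets containing $\omega$ form an upward closed family, so the commonality of $\{\omega\}$ in the result is at most its commonality in the $i$-th input. By Lemma 2(1) and $g(0)=0$,

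$$J\,g\big((b/J)\mathbf 1\big)+g(t)\ge b+t_i.$$

Letting $J\to\infty$ and using (14), we obtain $g(t)\ge t_i$.

**Case (R1).** Theorem 1(1) gives $a\in[0,\infty)^n$ such that $f(t)\ge a\cdot t$ for all $t$. Let $f_i$ be the restriction of $f$ to the $i$-th coordinate axis. It is differentiable at 0, and $f_i(s)\ge a_is$ with equality at 0. So $a_i=f_i'(0)$.

Taking all the other inputs vacuous shows that $f_i$ is an admissible function of one variable. It satisfies (R2), with $d_-=d_+$. By the previous case, $f_i(s)\ge k_is$ for some $k_i\in\mathbb N$ and all $s$. Hence $a_i=f_i'(0)=k_i$, and $a\in\mathbb N^n$. □
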